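# On the Recursion in Maximally Contained Rewritings in the Presence of ACs

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximally contained rewriting (MCR) of a conjunctive query with closed semi-interval comparisons, only one of which is a lower bound, can be written as a recursive Datalog program. We ask which programs arise in this way, and when the recursion can be removed. We work over the rationals, under the open world assumption, and allow constants in view definitions.

a) Over views without comparisons, the generic queries that arise are exactly those of frontier-guarded Datalog with the answer tuple as a parameter. Further lower bounds give exactly its disjunctive version.

b) Deciding whether a query has an MCR that is a finite union is 2EXPTIME-complete for the above queries and 2NEXPTIME-complete for all semi-interval queries. Here the views may use any comparisons.

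c) Over views without comparisons, the same problem is undecidable, and Σ⁰₂-complete, for queries with one comparison X<Y, one comparison X≠Y, or two closed comparisons between variables. It is decidable for one closed comparison.

## 1. Introduction

A conjunctive query has a finite MCR using conjunctive views. Arithmetic comparisons (ACs) change this, and the MCR may be an infinite union [4]. Afrati and Damigos [2] handle this for the class of RSI1+ queries. They transform the query into a semi-monadic Datalog program, and obtain from it a recursive MCR.

Their programs look very special, since the rules essentially repeat the body of one query. We ask whether they really are special, and whether one can recognize the cases in which their recursion is unnecessary. Our results are as follows.

**Expressive power.** The transformation has a converse. Take queries with ℓ closed upper bounds and r closed lower bounds, where ℓ,r ≥ 1, and views without ACs. Among generic queries, their certain answers express exactly the guarded programs with at most ℓ recursive subgoals and r head atoms per rule (Theorem 4.1).

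**Finite MCRs for semi-interval queries.** Existence of a finite MCR is 2EXPTIME-complete for RSI1+ queries. It is 2NEXPTIME-complete when each AC of the query has at most one nondistinguished variable. The views may have arbitrary ACs (Theorem 5.1).

**Comparisons between variables.** With views that have no ACs, the problem is undecidable for one AC X<Y, for one AC X≠Y, and for two closed ACs. In these cases there is no computable bound on the size of a finite MCR. With one closed AC the problem is decidable (Theorems 6.1 and 6.4).

All our lower bounds use constants in the relational subgoals of the views.

Section 3 shows how to replace a union of queries by one query. Sections 4, 5 and 6 prove the three groups of results. Two proofs are deferred to the appendices.

### 1.1 Related work

*MCRs with comparisons:* Afrati, Li and Mitra [4] prove that the existence of an equivalent rewriting is decidable. They note that their proof does not extend to MCRs, and construct MCRs for special cases. These constructions are extended in [2] and, to arbitrary views, in [3]. Our Lemma 4.3 is a propositional form of their transformation. For queries with ≠, computing certain answers is coNP-hard [1]. We know of no earlier solution to the existence problem for finite MCRs in the classes studied here.

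*Certain answers and disjunctive programs:* Certain answers are related to constraint satisfaction in [10], for regular path views, and to guarded disjunctive programs in [8], for ontologies. The covering axiom studied in [14] plays the role that X≤0 ∨ X≥0 plays here. The Boolean selectors of Section 3 and Appendix A adapt a technique from [13].

*Boundedness:* Datalog boundedness is undecidable, even for monadic programs with ≠ [12]. Section 6 follows the idea of [12] that nonrecursive rules can detect malformed inputs. It has to do so within one conjunctive query and, in the closed case, without ≠. Our complexity bounds are reductions to and from the results collected in Theorem 2.3. The use of cost logics for boundedness, as in Appendix B, follows [7].

## 2. Preliminaries

### 2.1 Queries, views and certain answers

Values are rational numbers. A *CQAC* is a safe conjunctive query (CQ) with ACs over <, ≤, =, ≠, ≥, >. Constants may occur in atoms. A *closed LSI* is an AC X≤c and a *closed RSI* is an AC X≥c, where c is a constant.

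As in [2], an *RSI1+ query* has closed ACs only. They are ACs on head variables, LSIs on nondistinguished variables, and one RSI on a nondistinguished variable. More generally, an *SI+ query* is a CQAC in which each AC contains at most one nondistinguished variable. A *plain view* is a CQ without ACs whose head lists distinct variables.

Given a query Q and views 𝒱, let C be the set of their constants, and let p be the number of relational subgoals of Q. The *cells* are the singletons of C and the maximal open intervals of ℚ∖C.

A view instance I is *consistent* if I ⊆ 𝒱(D) for some database D. For plain views every instance is consistent. To form a *world* of I, choose for each fact values for the nondistinguished variables of its view that satisfy the ACs, and collect the instantiated relational subgoals.

Every world D satisfies I ⊆ 𝒱(D), and every D with I ⊆ 𝒱(D) contains a world. So the set certain(Q,I) of certain answers is the intersection of Q(D) over all worlds D. It uses only values from I and C, because any other value can be avoided by some world.

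### 2.2 Finite MCRs

A query R over the views is a *contained rewriting* if R(𝒱(D)) ⊆ Q(D) for all D. A *finite MCR* is a finite union of contained CQAC rewritings that contains every contained CQAC rewriting on all consistent instances.

We call Q *bounded* for 𝒱 if there is a number b with the following property. Every certain answer on a consistent instance is already certain on a subinstance with at most b facts.

**Lemma 2.1.** *Q has a finite MCR if and only if Q is bounded.*

*Proof.* Let t ∈ certain(Q,I). Form a rewriting R_{I,t} with body I and head t. To do so, turn the values outside C into variables, and add all ACs that hold among these values and C. Any match of R_{I,t} extends to an order automorphism of ℚ that fixes C. Hence R_{I,t} is a contained rewriting.

Contained rewritings return only certain answers. So if Q is bounded by b, the finitely many rewritings R_{I,t} with |I| ≤ b form an MCR. Conversely, a finite MCR returns t on I, since it contains R_{I,t}. It does so using no more facts than one of its disjuncts has subgoals. ∎

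Let Q[t] be the Boolean query obtained by substituting t for the head of Q. Applying automorphisms again gives the following.

**Lemma 2.2.** *Q is bounded if and only if Q[t] is bounded for one tuple t of each order type over C.*

### 2.3 Guarded programs

A *guarded program* Π is a finite set of constant-free rules

H₁ ∨ … ∨ H_j ← B₁, …, B_i  (i ≥ 1, j ≥ 0).

Head atoms use IDB predicates, and the variables of each head atom occur together in some body atom. A rule with an empty head forbids its body.

Each rule of a k-ary program also has an *answer tuple* of k body variables. We put t ∈ Π(I) if no interpretation of the IDB predicates satisfies, together with I, all ground rules whose answer tuple is t. Thus every IDB predicate implicitly carries the answer, like the semi-unary predicates of [2]. For k=0 we say that Π *accepts* I.

The program has *type* (ℓ,r) if each rule has at most ℓ IDB atoms in its body and at most r atoms in its head. For r=1 this is frontier-guarded Datalog, and we call the program *nondisjunctive*. A program is *monadic* if its IDB predicates have arity at most one.

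Acceptance is preserved by homomorphisms. A Boolean program is *bounded* if, for some b, every accepted instance has an accepted subinstance with at most b facts. By Rossman's theorem [15], this is the same as first-order rewritability. Boolean guarded programs are the complements of the sentences of the logic GMSNP [8]. We use the following known results.

**Theorem 2.3.** *Boundedness of Boolean guarded programs is in 2NEXPTIME [6], and is 2NEXPTIME-hard for monadic programs [9]. For nondisjunctive programs it is in 2EXPTIME [5], and is 2EXPTIME-hard for monadic programs [14].*

## 3. Replacing a union of queries by one query

Several queries with the same pattern of ACs can share one copy of these ACs.

**Lemma 3.1.** *Let β(X̄) be a conjunction of ACs, and let 𝒱 be plain views. For i=1,…,m let Q_i be the query q(W̄_i) :- P_i, β(Ȳ_i). Here P_i is a constant-free set of relational atoms, W̄_i and Ȳ_i are tuples of its variables, and all W̄_i have the same length.*

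*In polynomial time we can construct a query Q whose ACs are β(X̄), on nondistinguished variables, and plain views 𝒱′ with the same heads as 𝒱. On every instance, the certain answers of Q using 𝒱′ are those of Q₁∪…∪Q_m using 𝒱.*

*Proof.* Give each base relation a new first column. For a set B of atoms, let B′ consist of:

- r(1,ā) for every r(ā) in B, and r(0,0,…,0) for every base relation r;
- link(1,a,a) and link(0,0,a) for every term a of B;
- sel(ē) for each of the m unit vectors ē ∈ {0,1}^m.

Obtain 𝒱′ by replacing each view body B with B′. The worlds of a nonempty instance are then the databases D′, where D is a world for 𝒱.

Rename the Q_i apart. The query Q has a fresh head W̄ and the following subgoals:

- sel(S₁,…,S_m) and β(X̄);
- r(S_i,Z̄) for every atom r(Z̄) of P_i;
- link(S_i,Y_{i,j},X_j) and link(S_i,W_{i,j},W_j) for all i and j.

A match of Q in D′ sets some S_i to 1, and so gives a match of Q_i in D with the same answer. Conversely, a match of Q_i extends to Q by sending the variables of the other queries to 0. Hence Q(D′) is the union of the Q_i(D). ∎

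## 4. The programs that semi-interval queries express

A query F is *generic* if it commutes with all permutations of ℚ. This section proves the following characterization.

**Theorem 4.1.** *Let ℓ,r ≥ 1, and let F be a generic query over a schema of view names. The following are equivalent:*

*a) F(I) = certain(Q,I) for all I, for some plain views and some query Q whose ACs are at most ℓ closed LSIs and at most r closed RSIs.*

*b) F is defined by a guarded program of type (ℓ,r).*

### 4.1 Construction of a query and views for a program

**Lemma 4.2.** *In Theorem 4.1, (b) implies (a). For monadic programs the construction takes polynomial time.*

*Proof.* Introduce a base relation e° for each EDB predicate e. For each IDB predicate P, introduce a base relation P° with one additional column. The view e(X̄) has the body

e°(X̄), lo(−1), hi(1), and P°(Ȳ,N_{P,Ȳ}) for every P and every tuple Ȳ over X̄.

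The variables N_{P,Ȳ} are distinct and nondistinguished.

Turn each rule into a query whose head is the answer tuple of the rule:

- an EDB atom e(Z̄) becomes e°(Z̄);
- an IDB atom P(Z̄) of the body becomes P°(Z̄,N), N≤0;
- an atom P(Z̄) of the head becomes P°(Z̄,N), N≥0.

Each N is fresh. Pad the query with copies of "lo(N), N≤0" and "hi(N), N≥0" until it has exactly ℓ LSIs and r RSIs. By Lemma 3.1, it suffices to prove that the union of these queries has the certain answers Π(I).

Suppose that M satisfies the ground rules for t. Give the variable attached to P(ā) the value −1 if P(ā) ∈ M, and the value 1 otherwise. In this world, a match returning t would be a ground rule violated by M. So t is not certain.

Conversely, let D be a world that does not return t. Put P(ā) in M if P°(ā,n) ∈ D for some n ≤ 0. Consider a ground rule for t whose body holds. The values of each body atom lie in a single fact of I. By guardedness, the same is true of each head atom P(ā), so P°(ā,n) ∈ D for some n.

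If no head atom were in M, all these values n would be positive, and the query of the rule would return t. Hence M satisfies the rule. ∎

For example, the rule P(Y) ← e(X,Y), P(X) becomes

q() :- e°(X,Y), P°(X,N), P°(Y,N′), N≤0, N′≥0.

### 4.2 Construction of clauses for a query

Here the views may have any ACs, and the ACs β of Q are closed LSIs and RSIs. Let I be consistent, and let t be a tuple of values from I and C.

For each fact of I, instantiate the body of its view, using fresh *nulls* for the nondistinguished variables. Identify any two terms that the ACs of this body force to be equal. Let T(I) be the set of all resulting relational atoms.

The formula Φ(I,t) has a propositional variable [x<c] for each null x and each c ∈ C. Its clauses are:

1. [x<c] → [x<c′], for c<c′.
2. [y<c] → [x<c], for each AC x≤y or x<y between distinct nulls.
3. [x<c], for each AC x≤a or x<a with a value a≤c. Also ¬[x<c], for each AC x≥a or x>a with a value a≥c.
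4. The negation of μ(β), for each homomorphism μ from the relational subgoals of Q to T(I) that sends the head to t. For a null x, read x≤c as [x<c] and x≥c as ¬[x<c]. Comparisons of values are evaluated, and true clauses are dropped.

**Lemma 4.3.** *t ∈ certain(Q,I) if and only if Φ(I,t) is unsatisfiable.*

*Proof.* Call a world *injective* if the nulls receive distinct values that lie outside I and C. Such a world is isomorphic to T(I) and satisfies clauses 1–3. It satisfies clauses 4 exactly when it does not return t.

Every assignment satisfying clauses 1–3 comes from an injective world. To see this, note that clauses 1 place each null x in an open cell. Let J_x be the part of this cell strictly between the lower and upper bounds that chains of ACs impose on x.

The interval J_x is nonempty, by clauses 2 and 3 and because x is not forced to equal a value. Its endpoints are nondecreasing along the ACs of clauses 2, and these ACs form no cycle. We can therefore choose distinct fresh values in topological order. The same argument, with ℚ in place of the cells, shows that some injective world g exists.

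It remains to show that if a world w does not return t, then some injective world does not. Give the nulls the values (1−ε)w+εg. For all but finitely many ε ∈ (0,1), this is an injective world. Each μ violates a closed AC of Q under w, and it still does so when ε is small. ∎

### 4.3 Proving the main theorem

It remains to show that (a) implies (b). By genericity, we need only consider instances whose values are larger than all constants, and answers made of these values.

Let k be the arity of F. For a null x that comes from a fact v(ā), write [x<c] as an IDB atom L_{v,x,c}(ā). Take every such instance J with at most p+k facts, every k-tuple t over J, and every clause of Φ(J,t). Form a rule from the clause, add the facts of J to its body, and let t be its answer tuple. Then turn the values into variables.

This gives finitely many guarded rules of type (ℓ,r). Every clause of Φ(I,t) is an instance of one of them, since it involves at most p facts and k more facts cover t. Conversely, a homomorphism from J to I extends to one from T(J) to T(I). It does not change comparisons with constants, so it sends clauses to clauses. Lemma 4.3 completes the proof of Theorem 4.1. ∎

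## 5. Deciding whether a semi-interval query has a finite MCR

**Theorem 5.1.** *Given a query and CQAC views, deciding whether a finite MCR exists is*

*a) 2EXPTIME-complete for RSI1+ queries, and*

*b) 2NEXPTIME-complete for SI+ queries.*

*The lower bounds hold for plain views and Boolean queries with closed LSIs and RSIs only.*

The upper bounds face two obstacles. First, ACs in the views restrict the consistent instances; for example, they may force a view to be acyclic. Theorem 2.3, however, concerns all instances. Second, the natural program has exponentially many predicates and rules.

Until Section 5.3, Q is Boolean and each of its ACs compares a variable with a constant.

### 5.1 Construction of the program

The *type* τ of a consistent fact consists of its view name and the order type of its tuple over C. Encode the fact as τ(ā), where ā lists its distinct values outside C in increasing order. Let Î be the encoding of I. Note that τ determines the cell of each argument.

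**Lemma 5.2.** *There is a Boolean guarded program Π over the types with the following properties.*

1. *For consistent I, Π accepts Î if and only if Q is certain on I.*
2. *The EDB atoms of each rule are the encoding of a consistent instance, with values turned into variables. Each IDB atom has the form L_{w,τ}(X̄), where τ(X̄) is an EDB atom of the rule and w is one of polynomially many tags.*
3. *Rules have polynomial size and at most two head atoms. Given Q and 𝒱, membership of a rule in Π is in NP.*

*If the ACs of Q are closed LSIs and at most one closed RSI, then Π can be taken nondisjunctive.*

*Proof.* In the last case, turn the clauses of Φ(J) into rules as in Section 4.3, for all consistent J with at most p facts. The tags are the pairs (x,c), where x is a variable of a view. A homomorphism between encodings preserves types, and hence preserves forced equalities and cells. So it sends clauses to clauses, and Lemma 4.3 applies.

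For the general case, a *completion* of a fact is an order type over C of all variables of its view that extends the type of the fact and satisfies the ACs. Code completions by bit strings of a fixed polynomial length.

Given a completion for every fact, density lets us form a *free world*. It realizes the completions, and its only equalities are those that they prescribe.

Use the tags (i,0) and (i,1) for the two values of bit i. The rules are:

- L_{(i,0),τ}(X̄) ∨ L_{(i,1),τ}(X̄) ← τ(X̄).
- A rule forbidding a fact of type τ to carry a given string, for each string that codes no completion of τ.
- A rule forbidding J to carry given completions, whenever J is consistent, |J| ≤ p, and Q holds in the resulting free world.

Suppose that these rules have a model on Î. Choosing one true value for each bit gives a completion for every fact. A match of Q in the free world would involve at most p facts and violate a rule. So Q is not certain.

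Conversely, let Q fail in a world D, and interpret the tags by the completions that D realizes. If a rule of the third kind were violated, the free world of its instance J would map homomorphically into D. This map fixes C and preserves cells, so Q would hold in D.

Properties 2 and 3 follow in both cases: guess the order type of J and a match of Q. ∎

### 5.2 Removing the order

**Lemma 5.3.** *Q is bounded if and only if Π is bounded on all instances of its EDB schema.*

*Proof.* The "if" direction follows from Lemma 5.2(1). For the converse, let Q be bounded by b, and let K be any instance accepted by Π.

For a number n, we build an instance Kⁿ. Its values are triples (a,γ,i), where a is a value of K, γ is an open cell, and i ≤ n is a *level*. Represent (a,γ,i) by a rational in γ. Distinct triples get distinct rationals, and within a cell higher levels get larger ones.

For each fact τ(a₁,…,a_k) of K and all levels i₁<…<i_k, include the *lift*

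τ((a₁,γ₁,i₁),…,(a_k,γ_k,i_k)),

where γ₁,…,γ_k are the cells prescribed by τ. The arguments of a lift are increasing, so Kⁿ encodes a consistent instance. Projection to the first component is a homomorphism from Kⁿ to K.

We claim that Π accepts Kⁿ when n is large. Suppose instead that it has a model there. For each arity k, colour each k-set of levels by recording which tags hold on the corresponding lift of each k-ary fact of K. The number of colours does not depend on n.

By Ramsey's theorem, there is a set S of levels that is homogeneous for all these colourings. We may take |S| at least the number of variables in any rule. Give each fact of K the tags of its lifts within S.

Consider a ground rule on K whose EDB atoms hold, given by an assignment h. By Lemma 5.2(2), the variables of the rule come from values of a consistent instance. So each variable X has a cell γ_X, and the variables have a linear order in which every atom is increasing. Assign them increasing levels i_X in S.

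The map X ↦ (h(X),γ_X,i_X) lifts every atom of the ground rule and preserves its truth value. The lifted rule is satisfied, so the original one is too. We have thus built a model on K, a contradiction. This proves the claim.

Since Q is bounded by b, Π accepts a subinstance of Kⁿ with at most b facts. Its projection is an accepted subinstance of K with at most b facts. ∎

### 5.3 Proving the main theorem and the complexity

The next lemma, proved in Appendix A, removes the exponential size.

**Lemma 5.4.** *From Q and 𝒱 we can construct in polynomial time a Boolean guarded program Π\* that is bounded if and only if Π is. It is nondisjunctive if Π is.*

*Proof of Theorem 5.1.* By Lemmas 2.1 and 2.2, we must test exponentially many Boolean queries Q[t] for boundedness. After evaluating ground ACs, all ACs of Q[t] compare a variable with a constant. If Q is RSI1+, they are closed LSIs and one closed RSI. Lemmas 5.2–5.4 reduce each test to an instance of Theorem 2.3 of polynomial size. This gives both upper bounds.

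For the lower bounds, apply Lemma 4.2 to the monadic programs of Theorem 2.3. The resulting query is bounded exactly when the program is. A nondisjunctive program yields a query with one RSI. ∎

## 6. Comparisons between two variables

**Theorem 6.1.** *Let β be one of*

X≠Y,  X<Y,  X₁≤Y₁ ∧ X₂≤Y₂.

*For plain views and Boolean queries whose ACs are β, the existence of a finite MCR is Σ⁰₂-complete.*

The problem is in Σ⁰₂ for all CQAC queries and views, by Lemma 2.1. Indeed, certainty on a given instance is decidable, because only the order type of a world matters.

For hardness, we construct a query that is certain when the instance contains either a path or a local error. Paths without errors will encode computations.

### 6.1 Words that encode computations

A *word system* has a finite alphabet, sets of *initial*, *marked* and *final* letters, and two binary relations H and U on letters. A word γ₁…γ_n is *well formed* if it starts with an initial letter, ends with a final letter, and has all consecutive pairs in H.

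We require that in a well-formed word only γ₁ is initial and only γ_n is final. We also require that exactly one letter γ_{k+1} is marked, with k ≥ 1. The word is *valid* if (γ_i,γ_{i+k}) ∈ U whenever i+k ≤ n.

**Lemma 6.2.** *It is Σ⁰₂-hard to decide whether a word system has finitely many valid words.*

*Proof.* It is Σ⁰₂-complete to decide whether a given machine halts on finitely many inputs. From such a machine, build a deterministic linear bounded automaton. It accepts a blank tape of length k exactly when k is the sum of some number x and the running time on input x. It accepts finitely many lengths if and only if the given machine halts on finitely many inputs.

Write a computation of the automaton row by row, with separators, up to the cell where the accepting state appears. A letter records one cell, its two neighbours, and a flag. The flag distinguishes the first position, the rest of the first row, the start of the second row, and later positions.

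The start of the second row is marked, and the accepting state is final. The relation H checks the overlaps, the flags and the first row, and allows nothing after a final letter. The relation U checks each cell against the three cells above it. Each accepted length gives a finite, nonempty set of valid words, and there are no others. ∎

### 6.2 Construction of the query and the views

A *node* u consists of a letter and three values a(u), b(u), y(u). For each (γ,δ) ∈ H there is a 6-ary view e_{γδ}. Its facts are read as edges from a node with letter γ to a node with letter δ. A *run* is a walk from an initial node to a final node.

The value y(u) is meant to point to the node one row later. For the two open choices of β, an *error* is any of the following:

- an initial node u and a marked node v with y(u)≠a(v);
- edges u→u′ and v→v′ with y(u)=a(v) and y(u′)≠a(v′);
- nodes u and v with y(u)=a(v) whose pair of letters is not in U.

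Closed ACs cannot express these conditions. In the closed case, y(u) points into the interval between a(v) and b(v), and we propagate the two bounds separately. An *error* is then any of the following:

- an initial node u and a marked node v with y(u)≤a(v) or b(v)≤y(u);
- edges u→u′ and v→v′ with a(v)≤y(u) and y(u′)≤a(v′);
- edges u→u′ and v→v′ with y(u)≤b(v) and b(v′)≤y(u′);
- nodes u and v with a(v)≤y(u)≤b(v) whose pair of letters is not in U.

Every error involves at most two facts.

**Lemma 6.3.** *For each choice of β, we can construct plain views and a Boolean query with ACs β that is certain exactly on the instances containing an error or a run.*

*Proof.* Define the views by

e_{γδ}(Ū,Ū′) :- e°_{γδ}(Ū,Ū′), val_γ(Ū,N), val_δ(Ū′,N′), zero(0), one(1).

Each node thus has one or more *hidden values*, given by the val relations. By Lemma 3.1, it suffices to give a union of queries with pattern β. These queries refer to 0 and 1 through the relations zero and one.

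Each error is a finite union of such queries, with equalities written as joins. If β is X<Y, split each ≠ into two cases. Pad a missing open AC with a comparison of 0 and 1, and a missing closed AC by repetition.

Add queries that detect the following situations.

| | Open β | Closed β |
|---|---|---|
| An initial node has a hidden value N | N≠0 | N≥0 |
| An edge has hidden values N at its source and N′ at its target | N=0, N′≠0 | N≤0, N′≥0 |
| A final node has a hidden value N | N=0 | N≤0 |

An error is detected in every world. Now suppose there is a run, and consider a world in which the first two rows never apply. By induction along the run, all hidden values of its nodes are zero in the open case and negative in the closed case. So the third row applies.

Finally, suppose there is neither an error nor a run. Give the nodes reachable from initial nodes the hidden value 0 in the open case and −1 in the closed case. Give all other nodes the hidden value 1. No query holds in this world. ∎

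### 6.3 Proving the main theorem

Let u₁,…,u_n be a run in an instance without errors. Its word is well formed; let u_{k+1} be its marked node. Induction on i shows that, whenever i+k ≤ n,

- y(u_i) = a(u_{i+k}) in the open case, and
- a(u_{i+k}) < y(u_i) < b(u_{i+k}) in the closed case.

By the last kind of error, the word of the run is valid.

So if there are finitely many valid words, every instance on which the query is certain contains an error or a run of bounded length. The query is then bounded.

Conversely, take a valid word of length n, and form a simple path u₁,…,u_n with these letters. Put y(u_i)=3(i+k) and b(u_i)=3i+1. Put a(u_i)=3i in the open case and a(u_i)=3i−1 in the closed case.

In the open case, y(u_i)=a(u_j) holds exactly when j=i+k. In the closed case, a(u_j)≤y(u_i) holds exactly when j≤i+k, and y(u_i)≤b(u_j) holds exactly when j≥i+k; neither holds with equality. Hence there is no error.

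This instance has a run, and no proper subinstance has one. So infinitely many valid words make the query unbounded. Lemmas 2.1 and 6.2 now give Theorem 6.1. ∎

It follows that, in these three classes, no computable function of Q and 𝒱 bounds the size of a smallest finite MCR. Such a function would bound the number b in the definition of boundedness, and would put the problem in Π⁰₁.

The second closed AC is necessary, as Appendix B proves.

**Theorem 6.4.** *For plain views and queries whose only AC is X≤Y, the existence of a finite MCR is decidable.*

## 7. Conclusions

The recursion in the MCRs of [2] is as general as that of frontier-guarded Datalog. Whether it can be removed is decidable for all semi-interval queries and all CQAC views. A single open comparison between nondistinguished variables makes the question undecidable.

We have not determined the complexity of the problem in Theorem 6.4, or extended that theorem to views with ACs. We also leave open the existence problem for queries that combine one AC X≤Y with semi-interval ACs.

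## Appendix A. Proof of Lemma 5.4

Choose a polynomial bound s on the arities of the types, and name types and tags by strings of s bits. The program Π\* has one EDB predicate E(Z,O,N̄,X̄), where N̄ and X̄ have length s. The variables Z and O stand for the bits 0 and 1.

For distinct values z and o, define the *slice* (z,o) of an instance as follows. It contains τ(a₁,…,a_k) if the instance contains

E(z,o,n̄,a₁,…,a_k,z,…,z),

where n̄ is the name of τ written with z and o.

The first rule of Π\* forbids E(Z,Z,N̄,X̄). All other rules have the same two variables Z and O in the first two positions of every atom. We omit these positions below.

From any E-atom, auxiliary rules derive the four rows of a relation Nand over Z and O. They also derive Link(O,Y,Y) and Link(Z,Z,Y) for each argument Y of that atom. These predicates occur in no other heads, so we may give them their least interpretation.

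With Nand atoms, a rule body can require variables to be bits and can evaluate any Boolean circuit on them. Also, for a bit B and a fresh variable V, the atoms

Link(B,V,Y), Link(B,V,Y′)

require Y=Y′ if B=O, and require nothing if B=Z.

One further IDB predicate L(W̄,N̄,X̄) represents all the L_{w,τ}. By repeating EDB atoms, we may assume that each IDB atom in a rule of Π has its own accompanying EDB atom. For each choice of the numbers of atoms, and of the at most two head tags, Π\* has one rule:

1. The body has an atom E(N̄_h,X̄_h), with fresh variables, for each EDB atom.
2. Each IDB atom of the body is L(W̄_h,N̄_h,X̄_h), with fresh tag variables W̄_h.
3. Each head atom is L(w̄,N̄_h,X̄_h), where w̄ is the chosen tag written with Z and O. It is guarded by E(N̄_h,X̄_h).
4. For every two variables Y,Y′ among Z and the X̄_h, a fresh bit controls the equality Y=Y′ through Link atoms.
5. A circuit checks that the names, tags and equality bits describe a rule of Π, with precisely the padding positions equated to Z. Extra input bits supply the NP witness of Lemma 5.2(3).

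There are polynomially many rules, each of polynomial size. For z≠o, their applicable ground instances are exactly the applicable ground instances of Π on the slice (z,o). Different slices share no IDB facts.

Hence Π\* accepts an instance if and only if the instance has a fact with z=o or Π accepts one of its slices. Every instance for Π is the only nonempty slice of an instance of the same size without such a fact. So Π\* is bounded exactly when Π is. The heads have the same number of atoms as in Π, or at most one. ∎

## Appendix B. Proof of Theorem 6.4

By Lemma 2.2 we may assume that Q is Boolean, allowing X or Y to be a constant. Let G(I) be the digraph on C and the terms of T(I) that has an edge μ(Y)→μ(X) for each homomorphism μ from the relational subgoals of Q to T(I). A *conflict* is a nonempty closed walk in G(I), or a walk from a value to a smaller value.

**Certainty means a conflict.** If Q fails in a world, every edge is strictly increasing there, so there is no conflict. Conversely, if there is no conflict, then G(I) together with the order on values is acyclic. A linear extension gives an injective world in which Q fails.

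**Bounded treewidth suffices.** Take a conflict in I. Each of its edges is witnessed by at most p facts. Make a separate copy of these facts for each edge, sharing only the constants of C.

Glue consecutive copies at their common vertex of the walk. If this vertex is a null, identify the two copies of the fact that it comes from. For a closed walk, also glue the last copy to the first. Represent the copies of each value outside C by distinct rationals sufficiently close to it.

The resulting instance I′ has a conflict. Its treewidth is at most a computable number w that depends only on Q and 𝒱: use one bag per copy, and add C and the first copy to every bag.

The projection from I′ to I is monotone and fixes C, so it sends conflicts to conflicts. Hence Q is bounded if and only if it is bounded on instances of treewidth at most w.

**Eliminating the order.** A *shape* is an instance in which we remember the cell of each value but forget the order within cells. The digraph G depends only on the shape. Consider shapes of two kinds:

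- shapes in which G has a nonempty closed walk;
- shapes with distinguished values a≠a′ and a walk from a to a′.

An ordering of a shape is *admissible* if it respects the cells and, for the second kind, has a′<a. The instances with a conflict are exactly the admissible orderings of these shapes.

For a number N, define a digraph G_N on the values and C. It has an edge d→d′ in each of three cases:

- G(J) has a nonempty walk from d to d′, for some set J of at most N facts;
- the cell of d precedes the cell of d′;
- the shape is of the second kind and (d,d′)=(a′,a).

Let φ(N) say that G_N has a cycle, or that G(J) has a nonempty closed walk for some set J of at most N facts.

If there is no such closed walk, the admissible orderings without a conflict on at most N facts are precisely the linear extensions of G_N. So φ(N) holds exactly when every admissible ordering has a conflict on at most N facts. Thus Q is bounded if and only if one number N makes φ(N) true in all shapes of the two kinds with treewidth at most w.

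**Deciding the condition.** Regard facts as elements, and nulls as pairs of a fact and a view variable. Walks in G(J), and hence both kinds of shapes, are definable in monadic second-order logic. A finite digraph has a cycle exactly when some nonempty set of vertices contains a successor of each of its members. So φ(N) can be written with the conditions |J| ≤ N occurring only positively.

Shapes of treewidth at most w have the standard monadic second-order interpretation in finite labelled trees, with one tree node for each fact. We therefore obtain a formula of *cost monadic second-order logic*, which allows positive occurrences of |J| ≤ N. For such a formula, it is decidable whether a single N makes it true on all finite labelled trees [11]. Lemma 2.1 completes the proof. ∎
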